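# Generic nonuniqueness of Tikhonov minimizers in planar inverse obstacle scattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a global minimizer of the Tikhonov functional of an exponentially ill-posed problem can be computed by descent when no source condition is available. For sound-soft obstacle scattering in the plane the answer is in general negative. We work with finitely many incident plane waves, an $H^s$ penalty with $s\ge3$, and a class of star-shaped obstacles that are determined by their far fields. Let an arbitrarily small positive noise level be prescribed as a continuous function of the regularization parameter. Then, for a Baire generic pair of a smooth obstacle and a smooth a priori guess, there are arbitrarily small parameters and admissible data for which the functional has two global minimizers. No descent method whose iterates depend continuously on data and parameter reaches the minimum for all admissible data. For one incident wave, non-global local minimizers occur even for exact data, along a sequence of parameters tending to zero.

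## 1 Introduction

Let $F:D(F)\subset X\to Y$ be a nonlinear operator between Hilbert spaces, and let $x^\dagger$ solve the ill-posed equation
$$F(x)=y. \tag{1.1}$$
Given data with $\|y^\delta-y\|\le\delta$ and an a priori guess $\bar x$, Tikhonov regularization approximates $x^\dagger$ by a global minimizer of
$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 . \tag{1.2}$$
These minimizers converge under very weak hypotheses [7], but $J_\alpha$ is not convex, and it is unclear how to find them.

Ramlau [17] showed that a gradient method with continuation in $\alpha$ succeeds under the source condition
$$x^\dagger-\bar x=F'(x^\dagger)^*\omega,\qquad \|\omega\|\ \text{small}. \tag{1.3}$$
Ramlau and Teschke [18] minimize a sequence of convex replacement functionals and arrive at a critical point of $J_\alpha$. They prove that the critical point is unique if (1.3) holds, $\alpha$ is a suitable multiple of $\delta$, and
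$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\,\|F(x)-F(\tilde x)\| \tag{1.4}$$
with $\eta=1$. Other structural conditions are used in [4, 11]. For exponentially ill-posed problems such as obstacle scattering, (1.3) is unrealistic, and the natural substitute is Sobolev smoothness of $x^\dagger-\bar x$, see Hohage [9]. With these problems in mind, the authors of [18] ask for methods that find a minimizer under other assumptions, and call this a "pipe dream".

Little seems to be known in the negative direction. Local minima are familiar from computations in obstacle scattering [19], and conditions for a unique minimizer in a related problem are asked for in [2, Section 6]. The closest rigorous results we know are those of Christof and Hafemeyer [5] and Pighin [16] in optimal control. They show that for fixed $\alpha$ *some* targets give several minimizers. Such targets need not be close to exact data, so uniqueness for accurate data, a good smooth guess and small $\alpha$ is left open.

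We show that uniqueness fails in this regime for planar sound-soft scattering, generically in the pair $(x^\dagger,\bar x)$. The failure rules out every continuous descent method (Theorems 7 and 15). We assume throughout that $F$ is injective, so the effect is unrelated to the recent examples of different obstacles with equal far fields [21].

The basic idea is the following. A rapid oscillation of the boundary is exponentially small in the linearized data. As in the homogenization of rough surfaces, its square has a slowly varying part which is only polynomially small. We show that this part cannot be imitated by a linearized displacement of moderate size. A tiny oscillation of the true obstacle thus acts like a data error, and it can turn a minimizer into a saddle point. A convexity argument in the spirit of [13, 5] then gives several minimizers. Kuiper's method of top sets [14, 3] separates them into two wells, and these survive perturbations.

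Section 2 fixes the setting and the assumptions. In Section 3 we produce functionals with several minimizers, and in Section 4 we disconnect the set of minimizers. Section 5 contains the main result. In Section 6 we verify the assumptions for obstacle scattering.

## 2 The scope of the problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $s\ge3$. We take the real space $X=H^s(\mathbb T)$ with $\langle f,g\rangle=\int f\,(1-\partial_\theta^2)^sg\,d\theta$, and write $\|\cdot\|_m$ for the norm of $H^m$. The space $Y$ is a real Hilbert space. For continuous functions $0<x_-<x_+$ we set
$$D(F)=\{x\in X:x_-\le x\le x_+\},\qquad U=\{x\in X:x_-<x<x_+\}.$$
Minimizers of $J_\alpha$ are taken over $D(F)$. A *smooth pair* is an element $(x^\dagger,\bar x)$ of $(U\cap C^\infty)\times C^\infty$, and smooth pairs carry the $C^\infty$ topology. *Exact data* means $y^\delta=F(x^\dagger)$.

Until the end of Section 5 we assume the following.

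**(A1)** $F$ is injective on $D(F)$, and it is the restriction of a $C^\infty$ map defined on the positive functions in $H^{s-1}$.

**(A2)** For each $m\ge s$, $F'(x)^*w$ stays bounded in $H^{m+1}$ if $x\in D(F)$ stays bounded in $H^m$ and $w$ stays bounded in $Y$.

**(A3)** For a dense set of $x_0\in U\cap C^\infty$, the operator $A=F'(x_0)$ is injective, $A^*A(C^\infty)$ is dense in $C^\infty$, and
$$\|A\cos l\theta\|+\|A\sin l\theta\|\le Ce^{-cl},\qquad l\ge0, \tag{2.1}$$
for some $C,c>0$. Moreover, there is a real trigonometric polynomial $\beta$ such that $h_n=\beta\cos n\theta$ satisfies, for all $M,\varepsilon>0$ and all large $n$,
$$\inf_{\|v\|\le n^M}\|F''(x_0)(h_n,h_n)-Av\|\ge e^{-\varepsilon n}. \tag{2.2}$$

**(A4)** If $x(\varphi)=x_c+h'\cos\varphi+h''\sin\varphi$ is a nonconstant curve in $U$, then $F(x(\varphi))$ is not of the form $y_c+y'\cos\varphi+y''\sin\varphi$.

One further assumption is used only where it is mentioned.

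**(A5)** $F'(x)$ has dense range for a dense set of $x\in U\cap C^\infty$.

We first collect some standard facts, cf. [7].

**Lemma 1** *(i) For each nonempty $N\subset D(F)$, $\inf_NJ_\alpha$ is continuous in $(\alpha,y^\delta,\bar x)$ for $\alpha>0$. It is attained if $N$ is closed in $X$ with respect to the supremum norm.*

*(ii) Let the parameters of functionals $J^n$ converge to those of $J_\alpha$, $\alpha>0$, and let $J^n(x_n)-\min J^n\to0$. Then a subsequence of $x_n$ converges in $X$ to a minimizer of $J_\alpha$.*

*(iii) Let $x_n^\dagger\to x^\dagger$ in $D(F)$, $\bar x_n\to\bar x$ and $\alpha_n\to0$, and let $J^n$ be the corresponding functionals with exact data. If $J^n(x_n)\le J^n(x_n^\dagger)+o(\alpha_n)$, then $x_n\to x^\dagger$ in $X$.*

*Proof.* The function $\sqrt{J_\alpha(x)}$ is Lipschitz in $(y^\delta,\bar x)$ uniformly in $x$, and $J_\alpha\le J_{\alpha'}\le(\alpha'/\alpha)J_\alpha$ for $\alpha\le\alpha'$. This gives the continuity. A bounded sequence in $D(F)$ has a subsequence converging weakly in $X$, uniformly and in $H^{s-1}$, and $F$ converges along it. Weak lower semicontinuity of the norm gives the rest of (i) and identifies the weak limit in (ii). In (iii) the weak limit is $x^\dagger$ by injectivity. In both cases the norms $\|x_n-\bar x\|$ converge to the corresponding norm of the limit, so the convergence is strong. ∎

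In particular, the set of minimizers is compact. A minimizer in $U$ satisfies
$$x=\bar x+\alpha^{-1}F'(x)^*(y^\delta-F(x)), \tag{2.3}$$
so by (A2) it is smooth whenever $\bar x$ is.

## 3 On the loss of uniqueness

In this section we fix $x_0\in U$, put $A=F'(x_0)$, and vary the functional so that $x_0$ stays critical. By (2.3) this means
$$y^\delta=F(x_0)+\alpha w,\qquad \bar x=x_0-A^*w \tag{3.1}$$
for some $w\in Y$. With $\Delta=F(x_0+h)-F(x_0)$, expanding the squares as in [18, (5.10)] gives
$$J_\alpha(x_0+h)-J_\alpha(x_0)=\|\Delta\|^2+\alpha\|h\|^2-2\alpha\langle w,\Delta-Ah\rangle . \tag{3.2}$$
For small $\alpha$, a bounded $w$ does no harm. A related use of second order conditions can be found in [10].

**Lemma 2** *Let $A$ be injective and $K>0$. If $\alpha$ is sufficiently small and (3.1) holds with $\|w\|\le K$, then $x_0$ is the only minimizer of $J_\alpha$.*

*Proof.* Otherwise there are $\alpha_i\to0$, $\|w_i\|\le K$ and $g_i\ne0$ such that (3.2) is nonpositive for $h=g_i$. Since $J_{\alpha_i}(x_0)=O(\alpha_i)$, the $g_i$ are bounded and $\Delta_i\to0$. By (A1), $\|g_i\|_{s-1}\to0$ and $\|\Delta_i-Ag_i\|\le C\|g_i\|_{s-1}^2$. Hence
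$$\|\Delta_i\|^2/\alpha_i+\|g_i\|^2\le C\|g_i\|_{s-1}^2 .$$
A subsequence of $g_i/\|g_i\|_{s-1}$ therefore converges weakly in $X$ to some $g$ with $\|g\|_{s-1}=1$ and $Ag=0$. This is impossible. ∎

Next we produce large elements $w$ from exact data.

**Lemma 3** *Let $x_0$ be as in (A3), $\zeta\in C^\infty$ and $\alpha_1>0$. Let $\mathcal O$ be a neighborhood of the smooth pair $(x_0,x_0-A^*A\zeta)$. Then there are $\alpha<\alpha_1$ and a continuous path $(x^\dagger_t,\bar x_t)\in\mathcal O$, $0\le t\le1$, such that, for exact data, $x_0$ is a critical point for all $t$, a minimizer for $t=0$, and not a minimizer for $t=1$.*

*Proof.* Let $n$ be large, take $c$ from (2.1), and set
$$\varepsilon=c/8,\quad \lambda=e^{-2\varepsilon n},\quad a=e^{-4\varepsilon n},\quad h=h_n/\|h_n\|,\quad z=\tfrac12F''(x_0)(h,h).$$
Then $\|Ah\|=O(e^{-8\varepsilon n})$. Also $z\to0$, because $\|h\|_{s-1}\to0$.

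Let $v$ minimize $\|v\|^2+\|z-Av\|^2/\lambda$. Call the minimal value $E^2$, and put $r=z-Av$. Then
$$A^*r=\lambda v,\qquad \langle r,z\rangle=\lambda E^2\le\|z\|^2 .$$
Since $\|h_n\|$ is of order $n^s$, (2.2) shows that $E$ grows faster than every power of $n$. The element $\tilde w=r/(\lambda E^2)$ satisfies
$$\langle\tilde w,z\rangle=1,\qquad\|A^*\tilde w\|\le1/E,\qquad\|\tilde w\|\le e^{\varepsilon n}. \tag{3.3}$$
By (2.1), $A^*$ maps $Y$ continuously into $C^\infty$. Splitting the Fourier series at frequency $n$, we obtain for each $m\ge s$
$$\|A^*\tilde w\|_m\le C_m\big(n^m/E+e^{-cn/2}e^{\varepsilon n}\big)\to0. \tag{3.4}$$
Furthermore, $\|v\|\le Ce^{\varepsilon n}$ and $\|v\|_m\le C_m/\lambda$.

Now define $\alpha=a^2\lambda E^2$, so that $a^2\lambda\le\alpha\le a^2$ for large $n$, and
$$x^\dagger_t=x_0+\alpha\zeta+tah-t^2a^2v,\qquad w_t=\frac{F(x_t^\dagger)-F(x_0)}{\alpha},\qquad\bar x_t=x_0-A^*w_t .$$
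By (3.1), $x_0$ is critical for all $t$. Taylor's formula gives
$$F(x_t^\dagger)-F(x_0)=\alpha A\zeta+t^2a^2r+O(ae^{-8\varepsilon n}+a^3e^{\varepsilon n}),$$
and therefore
$$w_t=A\zeta+t^2\tilde w+O(e^{-\varepsilon n}).$$
Together with (3.4), this shows that $(x_t^\dagger,\bar x_t)\to(x_0,x_0-A^*A\zeta)$ in $C^\infty$, uniformly in $t$.

The elements $w_0$ stay bounded, so Lemma 2 applies for $t=0$. For $t=1$ we have $\langle w_1,z\rangle\to1$ by (3.3), and $\|Ah\|^2/\alpha=O(e^{-6\varepsilon n})$. By (3.2), the coefficient of $\tau^2$ in $J_\alpha(x_0+\tau h)$ is
$$\|Ah\|^2+\alpha-2\alpha\langle w_1,z\rangle=-\alpha(1+o(1))<0 .$$
Thus every sufficiently large $n$ will do. ∎

Near the place where $x_0$ ceases to be a minimizer, uniqueness has to fail.

**Proposition 4** *Let $\mathcal O$ be a nonempty open set of smooth pairs, and let $\alpha_1>0$. There are $(x^\dagger,\bar x)\in\mathcal O$ and $\alpha<\alpha_1$ such that $J_\alpha$ with exact data has at least two minimizers, all of them in $U$. Under (A5), we may require that $F'(x^\dagger)$ has dense range.*

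*Proof.* By (A3), $\mathcal O$ contains a pair $(x_0,x_0-A^*A\zeta)$ as in Lemma 3. By Lemma 1(iii), after decreasing $\alpha_1$, all minimizers for exact data lie in $U$ as long as the pair stays in some open $X\times X$ neighborhood of this one. We shrink $\mathcal O$ to lie in that neighborhood, and fix $\alpha$ and the path from Lemma 3.

The defect $\mu=J_\alpha(x_0)-\min J_\alpha$ is continuous along the path. It vanishes for $t=0$ and is positive for $t=1$. Hence there are pairs $(x_i^\dagger,\bar x_i)$ on the path, converging in $\mathcal O$, with defects $0<\mu_i\to0$. Under (A5) we move each $x_i^\dagger$ slightly so that $F'(x^\dagger_i)$ has dense range, and redefine $\bar x_i$ by (3.1). This preserves the properties just listed and keeps $x_0$ critical.

Denote the functionals by $J^i$ and consider
$$G_i(\xi)=\min_x\big[J^i(x)-2\alpha\langle\xi,x-x_0\rangle\big],\qquad\xi\in X .$$
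Up to a constant, the bracket is the Tikhonov functional with guess $\bar x_i+\xi$. The function $G_i$ is concave and upper semicontinuous. By (3.2) there is an $L$, independent of $i$, such that for all small $\tau>0$
$$G_i(\xi)\le J^i(x_0)+L\tau^2-2\alpha\tau\|\xi\|,\qquad G_i(0)=J^i(x_0)-\mu_i .$$
So $G_i$ has a maximizer $\xi_i$, and the choice $\tau=\sqrt{\mu_i}$ shows that $\xi_i\to0$ in $X$. Let $\mathcal M_i$ be the set of minimizers for the guess $\bar x_i+\xi_i$. It lies in $U$ for large $i$.

We claim that $x_0$ belongs to the closed convex hull of $\mathcal M_i$. If not, there is a $g$ with $\langle g,x-x_0\rangle\le-1$ on $\mathcal M_i$. For small $\tau>0$, a minimizer $x_\tau$ belonging to $\xi_i+\tau g$ is close to $\mathcal M_i$. Then
$$G_i(\xi_i+\tau g)\ge G_i(\xi_i)-2\alpha\tau\langle g,x_\tau-x_0\rangle>G_i(\xi_i),$$
a contradiction.

If $\mathcal M_i$ were a single point, this point would thus be $x_0$. Then (2.3) would give $\xi_i=0$, and hence $\mu_i=0$. So $\mathcal M_i$ has at least two points.

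It remains to show that $\xi_i\to0$ in $C^\infty$. On $\mathcal M_i$, equation (2.3) reads $x=\bar x_i+\xi_i+S_i(x)$, where $S_i(x)=\alpha^{-1}F'(x)^*(F(x_i^\dagger)-F(x))$. By the claim, $x_0-\bar x_i-\xi_i$ lies in the closed convex hull of $S_i(\mathcal M_i)$. Suppose that the $\mathcal M_i$ are uniformly bounded in $H^m$, as they are for $m=s$. By (A2), the sets $S_i(\mathcal M_i)$ are uniformly bounded in $H^{m+1}$. The same follows for the $\xi_i$, and then for the $\mathcal M_i$. Induction and interpolation give $\xi_i\to0$ in $C^\infty$, so $(x_i^\dagger,\bar x_i+\xi_i)\in\mathcal O$ for large $i$. ∎

## 4 On the shape of the set of minimizers

Proposition 4 does not yet describe a stable situation. A circle of minimizers, for instance, may collapse to a single well under a perturbation. We now use (A4) to obtain a disconnected set of minimizers.

Let $Z$ be a Hilbert space. For a compact $\mathcal C\subset Z$ and $\ell\in Z$, the *top set* $\mathcal C_\ell$ is the set of maximizers of $\langle\ell,\cdot\rangle$ on $\mathcal C$. We call $S\subset Z$ *admissible* if

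- every $p\in Z$ has a nonempty set $P(p)$ of nearest points in $S$, and
- whenever $p_n\to p$ and $q_n\in P(p_n)$, a subsequence of $q_n$ converges to a point of $P(p)$.

Nonempty compact sets are admissible.

**Lemma 5** *Let $S$ be admissible, $p\in Z$, and let $Z'$ be a dense subspace of $Z$. Suppose that for all $\ell_0,\ell_1\in Z'$ and small $\epsilon>0$ there are continuous paths*
$$p_\epsilon(t)=p+\epsilon\big((1-t)\ell_0+t\ell_1\big)+o(\epsilon),\qquad0\le t\le1,$$
*with remainder uniform in $t$, along which $P(p_\epsilon(t))$ is connected. Then all top sets of $\mathcal C=P(p)$ are connected.*

*Proof.* Suppose that $\mathcal C_\ell$ is covered by disjoint open sets $O_0,O_1$ and contains points $q_i\in O_i$. The top sets of all vectors in a ball around $\ell$ lie in $O_0\cup O_1$. Since $\mathcal C$ lies on a sphere with center $p$, the top set of $\ell+\tau(q_i-p)$ is $\{q_i\}$ for $\tau>0$. Hence the ball contains vectors $\ell_i\in Z'$ with $\mathcal C_{\ell_i}\subset O_i$.

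For $q\in P(p_\epsilon(t))$ and $q'\in\mathcal C$ we have $\|q-p_\epsilon(t)\|\le\|q'-p_\epsilon(t)\|$ and $\|q'-p\|\le\|q-p\|$. Thus
$$\langle p_\epsilon(t)-p,\,q-q'\rangle\ge0 .$$
So if $\epsilon\to0$ and $t\to t_0$, the points $q$ accumulate only in the top set of $(1-t_0)\ell_0+t_0\ell_1$. For small $\epsilon$, each connected set $P(p_\epsilon(t))$ therefore lies in $O_0$ or in $O_1$. The first case occurs for $t=0$ and the second for $t=1$. Both are open conditions on $t$, which contradicts the connectedness of $[0,1]$. ∎

From now on $\delta(\cdot)$ denotes a continuous positive function on $(0,\infty)$. The second and third steps of the next proof adapt Kuiper's arguments for tight immersions [14, 3].

**Proposition 6** *Let $\mathcal O$ be a nonempty open set of smooth pairs, and let $\alpha_1>0$. There are $(x^\dagger,\bar x)\in\mathcal O$, $\alpha<\alpha_1$ and data with $\|y^\delta-F(x^\dagger)\|<\delta(\alpha)$ such that the minimizers of $J_\alpha$ form a disconnected subset of $U$. Under (A5), the data can be taken exact.*

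*Proof.* Take $(x^\dagger,\bar x)$ and $\alpha$ from Proposition 4, and let $\mathcal M$ be the set of minimizers. By Lemma 1(ii), the minimizers stay in $U$ under small perturbations. Suppose that the assertion is false.

*Step 1: top sets are connected.* Equip $Z=X\times Y$ with the squared norm $\alpha\|x\|^2+\|y\|^2$. Put $\Phi(x)=(x,F(x))$ and $p=(\bar x,F(x^\dagger))$. Then $J_\alpha=\|\Phi-p\|^2$. The graph $S=\Phi(D(F))$ is admissible by Lemma 1, and $\mathcal C=\Phi(\mathcal M)=P(p)$.

We apply Lemma 5 with $Z'=C^\infty\times Y$ and straight paths. For the assertion on exact data we use instead $Z'=C^\infty\times F'(x^\dagger)C^\infty$ and the paths $(\bar x+\epsilon\xi_t,F(x^\dagger+\epsilon v_t))$, where $\xi_t,v_t$ are affine in $t$. In either case all top sets of $\mathcal C$ are connected.

The top set $\mathcal C_\ell$ is the set of nearest points to $p+\ell$ in $\mathcal C$. So Lemma 5 with $S=\mathcal C$ shows that the top sets of $\mathcal C_\ell$ are connected as well. By induction, the same holds for all iterated top sets.

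*Step 2: $\mathcal C$ has finite dimensional span.* Fix $x_1\in\mathcal M$ and put $q_1=\Phi(x_1)$. By (A1), the linearization of (2.3) is the identity plus a compact operator. By Lyapunov–Schmidt reduction, the part of $\mathcal M$ near $x_1$ lies in a smooth finite dimensional submanifold of $X$. Let $Z_0$ be the span of the first and second derivatives of $\Phi$ at $x_1$ in a chart of this submanifold. For $\ell\perp Z_0$ and $q\in\mathcal C$ we have
$$|\langle\ell,q-q_1\rangle|\le C\|q-q_1\|^3,\qquad\langle q_1-p,q-q_1\rangle=-\tfrac12\|q-q_1\|^2 .$$
The quotient $\langle\ell,q-q_1\rangle/\|q-q_1\|^2$ is thus continuous on $\mathcal C$ if we give it the value $0$ at $q_1$.

Suppose that its maximum $m$ is positive. Then the top set of $\ell+2m(q_1-p)$ consists of $q_1$ and of the compact set where the quotient equals $m$. This top set is disconnected, contrary to Step 1. Applying this to $\pm\ell$, we conclude that $\mathcal C\subset q_1+Z_0$.

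*Step 3: $\mathcal C$ contains a circle.* Among the iterated top sets with at least two points, which include $\mathcal C=\mathcal C_0$, choose one of least affine dimension $d$ and call it $\mathcal C'$. Its proper top sets are single points. Every relative boundary point of its convex hull lies in a supporting hyperplane, and hence belongs to $\mathcal C'$.

On the other hand, $\mathcal C'$ lies on a round $(d-1)$-sphere in its affine hull. A convex body whose boundary lies on a sphere is the ball bounded by it, so $\mathcal C'$ is the whole sphere. As $\mathcal C'$ is connected, $d\ge2$. Thus $\Phi(U)$ contains a circle, in contradiction to (A4). ∎

## 5 Generic properties of the Tikhonov functional

We can now state the main result. A set is called *residual* if it contains a countable intersection of dense open sets. In the spaces below such a set is dense, by Baire's theorem.

**Theorem 7** *Assume (A1)–(A4), and let $\delta(\cdot)$ be any continuous positive function. There is a set $\mathcal G\subset U\times X$ which is residual among the smooth pairs, and in $(U\cap H^m)\times H^m$ for each $m\ge s$, with the following properties. Let $(x^\dagger,\bar x)\in\mathcal G$, $\alpha_1>0$, and*
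$$\mathcal P=\{(\alpha,y^\delta):0<\alpha<\alpha_1,\ \|y^\delta-F(x^\dagger)\|\le\delta(\alpha)\}.$$

*(a) For some $(\alpha,y^\delta)\in\mathcal P$, the functional $J_\alpha$ has at least two global minimizers.*

*(b) There is no sequence of continuous maps $x_l:\mathcal P\to D(F)$ such that, at every point of $\mathcal P$, the values $J_\alpha(x_l)$ are nonincreasing and converge to $\min J_\alpha$.*

*If (A5) holds as well, $\mathcal G$ can be chosen so that in addition:*

*(c) There are $\alpha_j\to0$ such that $J_{\alpha_j}$ with exact data has a local minimizer $\hat x_j$ which is not global, and $\hat x_j\to x^\dagger$ in $X$. Every sequence in $D(F)$ that starts sufficiently close to $\hat x_j$ and satisfies*
$$J_{\alpha_j}(x_{l+1})+\|x_{l+1}-x_l\|^2\le J_{\alpha_j}(x_l) \tag{5.1}$$
*has $J_{\alpha_j}(x_l)\ge J_{\alpha_j}(\hat x_j)>\min J_{\alpha_j}$ for all $l$.*

*Proof.* By *wells* we mean nonempty sets $N_1,N_2\subset U$ which are closed in $X$ with respect to the supremum norm and have positive distance in that norm. We write $N_0=D(F)\setminus(N_1\cup N_2)$ and $m_i=\inf_{N_i}J_\alpha-\min J_\alpha$.

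Let $\mathcal G_j$ be the set of $(x^\dagger,\bar x)\in U\times X$ for which there exist wells and a continuous path $(\alpha_t,e_t)$, $|t|\le1$, with $\alpha_t<1/j$ and $\|e_t\|<\delta(\alpha_t)$, such that the functionals with parameter $\alpha_t$ and data $F(x^\dagger)+e_t$ satisfy
$$m_0>0\ \text{ for all }t,\qquad m_2>0\ \text{ for }t=-1,\qquad m_1>0\ \text{ for }t=1. \tag{5.2}$$
Let $\mathcal G_j'$ be the set of pairs for which there exist wells and $\alpha<1/j$ such that, with exact data,
$$0<m_2<\min\{m_0,\ \alpha/j,\ \operatorname{dist}_X(N_1,N_2)^2\}. \tag{5.3}$$
By Lemma 1(i), both sets are open in $U\times X$.

*Density.* Let $\mathcal O$ be a nonempty open set of smooth pairs, and apply Proposition 6 with $\alpha_1=1/j$. Split the set of minimizers into two disjoint nonempty compact parts. Let $N_1,N_2$ be small closed neighborhoods of these parts in the supremum norm, and choose minimizers $x^{(i)}\in N_i$. Then $m_1=m_2=0$, and $m_0>0$ by Lemma 1(ii).

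Replace $y^\delta$ by $(1-\tau)y^\delta+\tau F(x^{(i)})$ and $\alpha$ by $(1-\tau)\alpha$. Up to a constant, the new functional is
$$(1-\tau)J_\alpha(x)+\tau\|F(x)-F(x^{(i)})\|^2 .$$
For $0<\tau<1$ its only minimizer is $x^{(i)}$. Take $\tau=\tau_0|t|$ with a small $\tau_0$, using $i=1$ for $t\le0$ and $i=2$ for $t\ge0$. This gives (5.2), so $\mathcal G_j$ meets $\mathcal O$.

Under (A5) we may start from exact data. Replace $\bar x$ by the smooth function $(1-\tau)\bar x+\tau x^{(1)}$ and $\alpha$ by $\alpha/(1-\tau)$. Up to a constant, the new functional is
$$J_\alpha(x)+\frac{\alpha\tau}{1-\tau}\|x-x^{(1)}\|^2 .$$
For small $\tau>0$ we obtain (5.3), so $\mathcal G_j'$ meets $\mathcal O$.

Let $\mathcal G$ be the intersection of all $\mathcal G_j$ and, under (A5), of all $\mathcal G_j'$. Since $C^\infty$ is dense in $H^m$, this set is residual in each of the stated spaces.

*(a)* Take $j>1/\alpha_1$ and a path with (5.2). The sets $\{t:m_1=0\}$ and $\{t:m_2=0\}$ are closed, nonempty and cover $[-1,1]$. So they intersect, and at a common point both wells contain a minimizer.

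*(b)* Suppose that such maps exist. Along the same path, the continuous functions $J_\alpha(x_l)-\min J_\alpha$ decrease to zero. By Dini's theorem they do so uniformly. For large $l$, (5.2) then forces $x_l$ to lie in $N_1\cup N_2$ for all $t$, in $N_1$ for $t=-1$, and in $N_2$ for $t=1$. This contradicts continuity.

*(c)* Take wells and $\alpha_j$ with (5.3), and let $\hat x_j$ minimize $J_{\alpha_j}$ on $N_2$. Since $0<m_2<m_0$ and $N_1$ is at positive distance, $\hat x_j$ is a local minimizer which is not global. Since $m_2<\alpha_j/j$, Lemma 1(iii) gives $\hat x_j\to x^\dagger$.

For a starting point close to $\hat x_j$, the excess $J_{\alpha_j}-\min J_{\alpha_j}$ is smaller than both $m_0$ and $\operatorname{dist}_X(N_1,N_2)^2$. By (5.1), the sequence never enters $N_0$, and its steps are too short to reach $N_1$. Hence it stays in $N_2$. ∎

The replacement iteration satisfies (5.1), see [18, Lemma 1 and Corollary 3]. It falls under (b) whenever it is well defined and its starting value and its constant depend continuously on $(\alpha,y^\delta)$. The function $\delta(\alpha)$ may be a multiple of $\alpha$, as in [18], or $e^{-1/\alpha}$. Since $\mathcal G$ is dense, the guess may be arbitrarily close to the solution in $C^\infty$.

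The same oscillations show that (1.4) cannot be rescued by enlarging its constant.

**Corollary 8** *Under (A1) and (A3), condition (1.4) fails on every nonempty open subset of $U$, for every $\eta$.*

*Proof.* Choose $x_0$ as in (A3) in the given set. With the notation from the proof of Lemma 3, let $x=x_0-ah$ and $\tilde x=x_0+ah$. Then
$$F(x)-F(\tilde x)=a^2O(e^{-4\varepsilon n}),\qquad F'(\tilde x)(x-\tilde x)=-4a^2z+a^2O(e^{-4\varepsilon n}),$$
while $\|z\|\ge e^{-\varepsilon n}$ for large $n$ by (2.2). ∎

## 6 Application to inverse obstacle scattering

We identify $\mathbb R^2$ with $\mathbb C$. A positive function $x$ describes the obstacle $\{\rho e^{i\theta}:0\le\rho<x(\theta)\}$. Its boundary $\Gamma$ is parametrized by $\gamma(\theta)=x(\theta)e^{i\theta}$ and has outer normal $\nu$. Fix a wave number $k>0$ and a unit vector $d$. The total field $u$ solves
$$\Delta u+k^2u=0\ \text{ outside }\Gamma,\qquad u=0\ \text{ on }\Gamma,\qquad u-e^{ikz\cdot d}\ \text{ radiating}.$$
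Let $F(x)$ be the far field pattern of $u-e^{ikz\cdot d}$, regarded as an element of $L^2(\mathbb T;\mathbb C)$ with the real inner product. We refer to [6] for the direct problem. We treat one direction first.

We assume that $F$ is injective on $D(F)$. By the argument of Stefanov and Uhlmann [20], this holds if the area between the curves given by $x_-$ and $x_+$ is less than $\pi/k^2$.

A radial change of variables, affine in $x$, transports the problem to a fixed domain. The coefficients of the variational formulation then depend analytically on $x\in C^1$. Hence so does $F(x)$, and (A1) holds.

For Dirichlet data $f$, let $v$ be the radiating solution, $Tf$ its far field, and $Nf=|\gamma'|\partial_\nu v$. By Rellich's lemma $T$ is injective. For smooth $\Gamma$ this is true also for distributions $f$, as the combined layer potential representation of $v$ shows. Green's formula gives
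$$\langle Tf,w\rangle=\operatorname{Re}\int f\,|\gamma'|\,\partial_\nu v_w\,d\theta, \tag{6.1}$$
where $v_w$ is the total field of an incident Herglotz wave whose kernel is a fixed nonzero multiple of $\overline{w(\cdot+\pi)}$.

Put $\sigma=x/|\gamma'|^2$ and $b=\partial_\rho u|_\Gamma=\sigma|\gamma'|\partial_\nu u$. The domain derivatives are [12, 8]
$$F'(x)h=-T(bh),\qquad F''(x)(h,h)=T\big(2\sigma hN(bh)+b\,r_h\big). \tag{6.2}$$
We use the second formula for smooth $x$ and $h$. In it, $r_h$ is a *real* quadratic expression in $h,h'$ with smooth coefficients.

To see this form, differentiate the boundary condition along $x+\epsilon h$. The first two derivatives of the field have the boundary values $u_1=-hb$ and $u_2=-2h\partial_\rho u_1-h^2\partial_\rho^2u$. Write $\partial_\rho=c_1\partial_\nu+c_2\partial_\tau$ on $\Gamma$, with unit tangent $\tau$. Let $g=\partial_\nu u$ and let $\kappa$ be the curvature. The Hessian of $u$ has the entries $u_{\nu\tau}=\partial_\tau g$ and $u_{\tau\tau}=-u_{\nu\nu}=\kappa g$. The terms containing $\partial_\tau g$ cancel, and
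$$u_2=2\sigma hN(bh)+g\big[2hc_2\partial_\tau(hc_1)+h^2(c_1^2-c_2^2)\kappa\big].$$

By (6.1) and (6.2),
$$F'(x)^*w=-(1-\partial_\theta^2)^{-s}\operatorname{Re}\big(b\,|\gamma'|\,\partial_\nu v_w\big). \tag{6.3}$$
If $x\in D(F)$ is bounded in $H^m$ and $w$ is bounded, Schauder estimates bound the last bracket in $C^{m-7/4}\subset H^{m-2}$. (The Hölder exponent is lowered slightly if it is an integer.) Since $2s-2\ge1$, this proves (A2).

The other assumptions rest on the fact that the phase of $b$ varies.

**Lemma 9** *Let $x$ be smooth and $|\lambda|=1$. Neither $\operatorname{Im}(\lambda b)$ nor $p:=\operatorname{Im}(\bar b\,b')$ vanishes identically on an arc.*

*Proof.* If $\operatorname{Im}(\lambda b)=0$ on an arc, then $\operatorname{Im}(\lambda u)$ has zero Cauchy data there, and so vanishes identically by Holmgren's theorem. This contradicts $u=e^{ikz\cdot d}+o(1)$ at infinity. If $p=0$ on an arc, then $b$ has constant phase on a subarc where $b\neq0$, which we have just excluded. ∎

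Next we expand $N$ at high frequencies. If $x$ is real analytic, then $u$ and $v_w$ are analytic up to $\Gamma$ [15]. Moreover, $(\theta,t)\mapsto\gamma(\theta-it)$ defines conformal coordinates near $\Gamma$, in which the exterior is $t>0$. There the equation reads $(\Delta+V)v=0$ with $V=k^2|\gamma'(\theta-it)|^2$, and $Nf=\partial_tv|_{t=0}$. We write $V$ also for its restriction $k^2|\gamma'|^2$ to $t=0$.

**Lemma 10** *Let $x$ and $f$ be real analytic, $f$ complex valued. There are differential operators $P_{j+1}=\frac12V(i\partial_\theta)^j+$ lower order terms, $j\ge0$, independent of $f$, with the following property. For $J\ge1$ write*
$$L_n=-n+i\partial_\theta+\sum_{j=1}^Jn^{-j}P_j=L_n'+iL_n'',$$
*where $L_n',L_n''$ have real coefficients. Then, uniformly on $\mathbb T$,*
$$\begin{aligned}N(f\cos n\theta)&=\cos n\theta\,L_n'f-\sin n\theta\,L_n''f+O(n^{-J-1}),\\ N(f\sin n\theta)&=\sin n\theta\,L_n'f+\cos n\theta\,L_n''f+O(n^{-J-1}).\end{aligned}$$
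*For $J=3$, the operator $L_n'+\frac1{2n^3}\partial_\theta V\partial_\theta$ is multiplication by a real function.*

*Proof.* Let $\partial,\bar\partial$ be the Wirtinger derivatives in $\zeta=\theta+it$. We have
$$(\Delta+V)(e^{in\zeta}B)=e^{in\zeta}\big(4in\bar\partial B+(\Delta+V)B\big).$$
Let $B_0$ be the holomorphic extension of $f$, and put $S_j=(\Delta+V)B_j$. Define $B_{j+1}$ near $t=0$ by the Cauchy–Kovalevskaya theorem from
$$4i\bar\partial B_{j+1}=-S_j,\qquad B_{j+1}|_{t=0}=0 .$$
Truncate $e^{in\zeta}\sum_jn^{-j}B_j$ at a high order and cut it off in $t$. The result has the boundary values $fe^{in\theta}$, and solves the equation up to a compactly supported error that is $O(n^{-J-1})$ in $H^1$. By well-posedness and elliptic regularity,
$$N(fe^{in\theta})=e^{in\theta}L_nf+O(n^{-J-1}),\qquad P_{j+1}f=\partial_tB_{j+1}|_{t=0}=\tfrac12S_j|_{t=0}.$$
The complex conjugate construction, started from $\bar f$, gives $N(fe^{-in\theta})=e^{-in\theta}(L_n'-iL_n'')f+O(n^{-J-1})$. The two expansions follow.

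The recursion gives $S_0=VB_0$ and $S_{j+1}=i\partial S_j+VB_{j+1}$. Hence
$$S_j=(i\partial)^j(VB_0)+\sum_{l=1}^j(i\partial)^{j-l}(VB_l).$$
By induction on $l\ge1$, a derivative of order $r$ of $B_l$ at $t=0$ contains at most $r+l-2$ derivatives of $f$. So the sum contains at most $j-2$ derivatives, which gives the leading term of $P_{j+1}$. In particular, modulo multiplication operators,
$$P_1\equiv0,\qquad P_2\equiv\tfrac i2V\partial_\theta,\qquad P_3\equiv-\tfrac12V\partial_\theta^2-\tfrac12(V_\theta-iV_t)\partial_\theta .$$
Taking real parts of the coefficients proves the last assertion. ∎

**Lemma 11** *The set $U_0$ of $x\in U\cap C^\infty$ for which $b$ has no zeros is open and dense in $U\cap C^\infty$.*

*Proof.* Openness is clear. Let $x\in U$ be a trigonometric polynomial, and suppose that $b(\theta_0)=0$. If $h(\theta_0)=0$, the derivative of $b(\theta_0)$ with respect to $x$ in direction $h$ is $\partial_\rho u_1=-\sigma N(bh)(\theta_0)$.

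We claim that these values fill $\mathbb C$ when $h$ runs through the real trigonometric polynomials vanishing at $\theta_0$. Otherwise $\operatorname{Im}(\lambda N(bh)(\theta_0))=0$ for all these $h$ and some $|\lambda|=1$. Take $h=\sin(\theta-\theta_0)\cos n\theta$ and $h=\sin(\theta-\theta_0)\sin n\theta$. Lemma 10 shows that $f=\sin(\theta-\theta_0)\operatorname{Im}(\lambda b)$ satisfies $L_nf(\theta_0)=O(n^{-J-1})$ for every $J$. Thus $P_jf(\theta_0)=0$ for all $j$, and inductively all derivatives of $f$ vanish at $\theta_0$. As $f$ is analytic, this contradicts Lemma 9.

By compactness there is a finite dimensional space $H$ of trigonometric polynomials such that $(\theta,h)\mapsto b_{x+h}(\theta)\in\mathbb C$ is a submersion at all its zeros with small $h\in H$. These zeros form a manifold of dimension $\dim H-1$, whose projection to $H$ has measure zero. So $x+h\in U_0$ for almost all small $h\in H$. ∎

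We now compute the slowly varying part of $F''$. Let $x\in U_0$ be analytic and $h_n=\beta\cos n\theta$. By (6.2),
$$F''(x)(h_n,h_n)=T\big(b(r_n+iq_n)\big),\qquad q_n=\frac{2\sigma}{|b|^2}\operatorname{Im}\big(\overline{bh_n}\,N(bh_n)\big). \tag{6.4}$$
Here $r_n$ and $q_n$ are real and polynomially bounded in each Sobolev norm.

Apply Lemma 10 with $J=3$ and $f=\beta b$. Real multiplication operators do not contribute to $\operatorname{Im}(\bar fL_n'f)$, so
$$\operatorname{Im}(\bar fL_n'f)=-\frac1{2n^3}(V\beta^2p)' .$$
This term enters $q_n$ with the factor $\cos^2n\theta=\frac12+\frac12\cos2n\theta$. The term containing $L_n''$ enters with the factor $\frac12\sin2n\theta$. The oscillating terms have amplitudes that are bounded with all derivatives. Integrating them by parts, we find
$$n^3\int\psi\,q_n\,d\theta\to\int\psi\,q_\beta\,d\theta,\qquad q_\beta:=-\frac{\sigma\,(V\beta^2p)'}{2|b|^2}, \tag{6.5}$$
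uniformly for $\psi$ in bounded subsets of $C^4$.

The linearization only produces *real* multiples of $b$ as Dirichlet data. By (6.5), the second derivative has an imaginary component of order $n^{-3}$ at low frequencies. This is the source of (2.2).

**Proposition 12** *Every real analytic $x_0\in U_0$ has the properties in (A3). In particular, (A3) holds.*

*Proof.* By analytic regularity [15], $b\,|\gamma'|\,\partial_\nu v_w$ extends holomorphically to a fixed strip, where it is bounded by $C\|w\|$. With (6.1) this gives (2.1). So $A$ extends to distributions. It is injective on them, because $T$ is and $b$ has no zeros.

If a distribution $\phi$ annihilates $A^*A(C^\infty)$, then $h=(1-\partial_\theta^2)^{-s}\phi$ satisfies $\langle Ah,A\zeta\rangle=0$ for all smooth $\zeta$. Letting $\zeta$ run through the Fourier partial sums of $h$ gives $Ah=0$, so $\phi=0$. Thus $A^*A(C^\infty)$ is dense in $C^\infty$.

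By Lemma 9, one of the choices $\beta=1$, $\beta=\cos\theta$ gives $q_\beta\ne0$. Suppose that (2.2) fails for it. Then, along a subsequence, there are real $g_n$ with $\|g_n\|\le n^M$ such that the radiating solutions $v_n$ with Dirichlet data $b(r_n+g_n+iq_n)$ have far fields of norm at most $e^{-\varepsilon n}$. The $v_n$ are polynomially bounded in $H^1_{loc}$.

Let the circle $\rho=R$ enclose $\Gamma$, and expand $v_n=\sum_ma_mH^{(1)}_m(k\rho)e^{im\theta}$ for $\rho\ge R$. The far field bound gives $|a_m|\le Ce^{-\varepsilon n}$. For large $|m|$, $|H_m^{(1)}(k\rho)|$ is comparable to $(|m|-1)!\,(2/k\rho)^{|m|}$, uniformly for $R\le\rho\le3R$ [6].

On $2R\le\rho\le3R$, the terms with $|m|\le\sqrt n$ therefore contribute at most $\exp(-\varepsilon n+C\sqrt n\log n)$. The others contribute at most $C2^{-\sqrt n}\|v_n\|_{L^2(\rho=R)}$. The three spheres inequality [1] propagates smallness, with a Hölder exponent, to compact subsets of the connected exterior of $\Gamma$. On each such set we obtain
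$$|v_n|+|\nabla v_n|=O(e^{-c'\sqrt n})\quad\text{for some }c'>0 .$$

Let $\phi$ be the solution of $(\Delta+V)\phi=0$ near $t=0$ with the analytic Cauchy data $\phi=0$, $\partial_t\phi=q_\beta/b$. Green's formula between $t=0$ and a small fixed $t>0$ gives
$$\int q_\beta\,(r_n+g_n+iq_n)\,d\theta=O(e^{-c'\sqrt n}).$$
By (6.5), the imaginary part of the left side is $n^{-3}(\int q_\beta^2\,d\theta+o(1))$. This is a contradiction.

Finally, trigonometric polynomials in $U_0$ are dense by Lemma 11. ∎

**Proposition 13** *Let $x(\varphi)$ be a curve as in (A4). If $F(x(\varphi))=y_c+y'\cos\varphi+y''\sin\varphi$, then $y'=y''=0$. In particular, (A4) holds.*

*Proof.* By Rellich's lemma, the total fields satisfy
$$u_\varphi=u_c+u'\cos\varphi+u''\sin\varphi \tag{6.6}$$
outside a large disc. Here $u'$, $u''$ and $u_c-e^{ikz\cdot d}$ are radiating, with far fields $y'$, $y''$ and $y_c$. After a shift of $\varphi$ there is a $\theta_0$ with $x(\varphi)(\theta_0)=\rho_0-a\cos\varphi$ and $a>0$.

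Choose three distinct angles $\varphi_j$ close to $0$. The functions $u_c,u',u''$ are linear combinations of the $u_{\varphi_j}$. So they extend as solutions to the connected open set $G=\{\rho>\max_jx(\varphi_j)(\theta)\}$, which contains $z_0=\rho_0e^{i\theta_0}$. By unique continuation, (6.6) holds in the connected part of $G$ where $\rho>x(\varphi)(\theta)$.

Each point $z$ near $z_0$ lies on two of the boundaries, with $\varphi$ near $\pi/2$ and near $-\pi/2$. The complex vector $(u_c,u',u'')(z)$ is therefore annihilated by two independent real vectors $(1,\cos\varphi,\sin\varphi)$. Hence it is a complex multiple of a real vector, and $\operatorname{Im}(u'\bar u_c)=0$ near $z_0$. By real analyticity this holds in all of $G$.

For $z=\rho\hat z$ with $|\hat z|=1$ and $\rho\to\infty$ we have
$$\rho^{1/2}u'\bar u_c=y'(\hat z)\,e^{ik\rho(1-\hat z\cdot d)}+o(1).$$
So $y'(\hat z)=0$ for $\hat z\neq d$, that is, $y'=0$. In the same way $y''=0$. Since $F$ is injective, (A4) follows. ∎

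**Proposition 14** *For one incident wave, (A5) holds.*

*Proof.* The function $q_\beta$ in (6.5) is defined for every $x\in U_0$, and $z_\beta(x)=T(ibq_\beta)$ depends continuously on $x$. Hence, for $m\in\mathbb N$, the set
$$\{x\in U_0:\operatorname{dist}(z_\beta(x),\operatorname{ran}F'(x))<1/m\}$$
is open.

To see that it is dense, take an analytic $x_0\in U_0$. Put $x_n=x_0+a_nh_n$ with $a_n=e^{-\sqrt n}$, so that $x_n\to x_0$ in $C^\infty$. By Taylor's formula, (2.1), (6.2) and (6.4),
$$F'(x_n)\big[n^3(h_n/a_n+r_n)\big]=n^3T(ibq_n)+o(1),$$
where $T$ and $b$ belong to $x_0$. By (6.1) and (6.5), the right side converges to $z_\beta(x_0)$. So $x_n$ lies in the set for large $n$.

By Baire's theorem, there is a dense set of $x\in U_0$ for which $z_\beta(x)$ lies in the closure of the range for all $\beta$ with rational coefficients. Take such an $x$, and let $w$ be orthogonal to the range. By (6.3), $b\,\partial_\nu v_w$ is purely imaginary. Thus $\partial_\nu v_w=i\psi\,\overline{\partial_\nu u}$ with a real smooth function $\psi$. Now (6.1) gives
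$$0=\langle z_\beta(x),w\rangle=\tfrac12\int\psi\,(V\beta^2p)'\,d\theta=-\tfrac12\int\psi'\,Vp\,\beta^2\,d\theta$$
for all these $\beta$. Hence $\psi'p=0$, and $\psi$ is constant by Lemma 9.

So $v_w$ and $i\psi\bar u$ have the same Cauchy data on $\Gamma$, and they coincide. At infinity $v_w\to0$ and $|u|\to1$. Therefore $\psi=0$ and $v_w=0$. The incident Herglotz wave is then entire and radiating, so it vanishes, and $w=0$. ∎

For finitely many incident directions, $F$ has one component for each direction, and only the full operator is required to be injective. Smoothness, (A2), (2.1) and the first assertion of Proposition 13 hold componentwise. Injectivity of $A$ on distributions and (2.2) follow from the first component alone. We have thus proved the following.

**Theorem 15** *Let $F$ be the far field operator for planar sound-soft star-shaped obstacles, at a fixed wave number $k>0$ and for finitely many incident plane waves. Let $X=H^s(\mathbb T)$ with $s\ge3$, and assume that $F$ is injective on $D(F)$. Then, for every continuous positive function $\delta(\cdot)$, statements (a) and (b) of Theorem 7 hold for a residual set of smooth pairs $(x^\dagger,\bar x)$. For one incident wave, so does statement (c). Moreover, (1.4) fails on every nonempty open subset of $U$, for every $\eta$.*

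So for this problem the source condition in [18] cannot be replaced by any amount of Sobolev smoothness or by closeness of the guess. We close with the limits of the result.

- Genericity is meant in the sense of Baire and jointly in $(x^\dagger,\bar x)$. Nothing is proved for one prescribed guess, such as a circle.
- We give no lower bound for the depth or the distance of the wells. The local minimizers in (c) still converge to $x^\dagger$, so they obstruct global minimization and not regularization.
- Statement (b) does not cover methods that branch discontinuously, for example by comparing runs from several starting points.
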